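# Multiscale Tests of Conditional Moment Inequalities on Nonconvex Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

The analytic critical value for the multiscale test of Armstrong and Chan depends on the covariate distribution only through the volume of its support, which is assumed convex. We ask what happens for other designs.

Let the covariates have any distribution on $\mathbb R^d$ with continuous marginals, and let the errors have bounded exponential moments and variances bounded away from zero. Under the least favorable null, the largest studentized moment over boxes with at least $k_n\gg\log n$ observations equals $\sqrt{2\log H}+o_P(\sqrt{\log n})$. Here $H$ is the largest expected number of empty boxes spanned by a sample of size at most $n/k_n$.

For $d\ge2$, bounded densities with bounded support, and $k_n=n^\gamma$ with $0<\gamma<1$, the squared statistic is asymptotically between $2$ and $d$ times $\log(n/k_n)$. The constant is $2$ for the uniform distribution on a convex body, $4-4/d$ for two balls placed along the diagonal, and $d$ for a cube with a certain convex cavity. We also show that, for $d\ge2$, convexity of the support is necessary for the validity of the original test under its other assumptions. Under regularity conditions, discarding sparsely populated boxes restores validity.

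## 1 Introduction

This paper studies how the distribution of the covariates affects multiscale tests of a conditional moment inequality $E(m(W_i,\theta)|X_i)\ge0$, where $X_i\in\mathbb R^d$. Armstrong and Chan (2016) search for a negative studentized sample moment over all axis-parallel boxes that lie in the convex hull of the $X_i$ and have sides at least $t_n$. In their extreme value limit, the covariate distribution enters only through the volume of its support. To first order, the statistic behaves like a maximum of independent normals, one for each of the disjoint small cubes that fit in the support.

They assume that the support is convex, and remark that this is a simplification that could be relaxed. The assumption fails when the covariates form separate clusters, or when some intermediate combinations of values never occur. We ask how large the statistic is for such designs.

It can be much larger. A box that lies across a gap can touch the support at several distant places. These contacts can be moved separately, so the numbers of ways to place them multiply. The effective number of tests can then exceed the number of disjoint windows by a power of $n$.

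We obtain three results, all for a single moment function and a fixed distribution.

First, we find the first order null behavior of the statistic for every design with continuous marginals. We require exponential moments, conditional variances bounded away from zero, and windows that hold at least $k_n\gg\log n$ observations. The answer is determined by the number of empty boxes that the design generates.

Second, we bound that number. For $d\ge2$ and a bounded density with bounded support, the effective number of windows of probability $v$ lies between $v^{-1}$ and $v^{-d/2}$, up to logarithms. Both exponents are attained. Thus, among these designs, the shape of the support has no first order effect on the count-truncated statistic in the plane. In higher dimensions it can raise the statistic by a factor of $\sqrt{d/2}$, and by no more.

Third, we apply these results to the original test. For $d\ge2$, on every nonconvex support that meets its other assumptions, it rejects a certain true quantile restriction with probability tending to one. For $d\ge3$, there is a connected support on which it fails even with normal errors, for every admissible $t_n$. Under continuity and boundary conditions, and with $t_n$ a power of $n$, a simple restriction on the windows makes the original critical value valid again.

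The main obstacle is the lower bound in the first result. Counting windows gives an upper bound. That bound is sharp only if one can find windows whose overlaps are suitably rare, and an arbitrary design offers no structure from which to build them. We take the distribution on windows that minimizes an overlap energy. A fixed point argument then shows that a large minimum would leave room for only a few empty boxes. For the second result, we separate the points that span a box by dyadic cuts, which turns a joint constraint on these points into independent ones.

### 1.1 Related Literature

The closest work is Armstrong and Chan (2016). Related tests are due to Andrews and Shi (2013), Armstrong (2014) and Chetverikov (2018). Our negative results concern the analytic critical value, and we make no claim about bootstrap critical values.

For data on a grid or in white noise, the scan over boxes is well understood. See Siegmund and Venkatraman (1995), Arias-Castro, Donoho and Huo (2005), Kabluchko (2011), Sharpnack and Arias-Castro (2016) and Datta and Sen (2021). Walther (2010) treats random designs with independent or weakly dependent marginals, and leaves general designs aside. In all of these settings the effective number of windows of probability $v$ is $v^{-1}$, up to logarithms, in every dimension. We know of no earlier formula that covers an arbitrary design.

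In computational geometry, the number of maximal empty boxes among $n$ points has order $n^d$ in the worst case (Kaplan, Rubin, Sharir and Verbin, 2008). Its expectation has order $n\log^{d-1}n$ for uniform points in a cube (Dumitrescu and Jiang, 2013). We find that the sharp exponent for bounded densities is $d/2$, which appears to be new.

Several of our tools are borrowed. The upper bound uses random nets in the manner of Haussler and Welzl (1987) and Clarkson and Shor (1989). Distributions with rare overlaps are closely related to the spread measures of Talagrand (2010) and Frankston, Kahn, Narayanan and Park (2021). Overlap calculations are also standard in testing (Addario-Berry, Broutin, Devroye and Lugosi, 2010). The device of strengthening a weak second moment bound by concentration goes back to Frieze (1990). The new ingredients are Lemmas A.3 and B.2.

### 1.2 Notation and Plan for Paper

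A box is a product of $d$ intervals, and has $2d$ facets. For a finite set $A$, we write $|A|$ for its cardinality and $[A]$ for the smallest closed box containing it, with $[\emptyset]=\emptyset$. We say that $A$ spans $[A]$. At most $2d$ points of $A$ are needed to span this box. The letters $c$ and $C$ denote positive constants that may depend on $d$ and on the distribution of the data. We abbreviate "with probability approaching one" to w.p.a.1.

Section 2 gives the result for general designs. Section 3 relates it to the shape of the support, Section 4 considers critical values, and Section 5 concludes. Proofs are in the appendices.

## 2 Setup and Asymptotic Behavior

The data $(X_i,W_i)$, $i=1,\dots,n$, are iid, and $\mu$ is the distribution of $X_i$. Fix $\theta$ and let $Y_i=m(W_i,\theta)$ be scalar. The null hypothesis is
$$E(Y_i|X_i)\ge0\quad\text{a.s.}\tag{1}$$
Let $N(R)$ be the number of $X_i$ in a box $R$, and define, with $0/0=0$,
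$$Z(R)=\frac{-\sum_{X_i\in R}Y_i}{\big(\sum_{X_i\in R}Y_i^2\big)^{1/2}},\qquad M_n=\max\{Z(R):N(R)\ge k_n\}.$$
The studentized moment used by Armstrong and Chan, multiplied by $-\sqrt n$, equals $Z(R)/\sqrt{1-Z(R)^2/n}$. We truncate by counts here because a long box need not contain many observations when the support has gaps. Section 4 returns to truncation by side lengths.

Let $V_j=\mu([X_1,\dots,X_j])$ be the probability content of the box spanned by $j$ observations. For $0<v\le1$, define
$$H(v)=\sup_{v\le u\le1}\ \max_{1\le j\le 2d}\ u^{-j}P(V_j\le u).$$
Since $V_1=0$ under the assumption below, the definition gives, for $0<a\le1$,
$$v^{-1}\le H(v)\le v^{-2d},\qquad H(v)\le H(av)\le a^{-2d}H(v).\tag{2}$$

Say that a set of at most $2d$ sample points spans an *empty box* if its box contains no other sample point. Up to constant factors, $H(v)$ is the largest expected number of such sets in a sample of size at most $1/v$ (see Appendix B.3).

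**Assumption 2.1.**

a.) For some positive constants $\lambda$, $M_\lambda$ and $\sigma_0$, we have $E(e^{\lambda|Y_i|}|X_i)\le M_\lambda$ and $\operatorname{var}(Y_i|X_i)\ge\sigma_0^2$ a.s.

b.) Each coordinate of $X_i$ has a continuous distribution function.

c.) $k_n\le n$ and $k_n/\log n\to\infty$.

Part (a) requires no smoothness of the conditional mean or variance. Part (b) allows unbounded supports and distributions without a density.

**Theorem 2.1.** *Suppose that (1) and Assumption 2.1 hold. Then*
$$M_n\le\sqrt{2\log H(k_n/n)}+o_P(\sqrt{\log n}).$$
*If $E(Y_i|X_i)=0$ a.s., then*
$$M_n=\sqrt{2\log H(k_n/n)}+o_P(\sqrt{\log n}).$$
*In both statements, part (c) of the assumption can be replaced by $1\le k_n\le n$ provided that*
$$P(Y_i<0\mid X_i,|Y_i|)\le P(Y_i>0\mid X_i,|Y_i|)\quad\text{a.s.}\tag{3}$$

Thus $H(k_n/n)$ is the effective number of independent tests for every design. The error distribution and the form of heteroskedasticity do not affect the leading term. Condition (3) holds for errors that are conditionally symmetric about zero. It also holds throughout the null for median restrictions, where $Y_i=\pm1/2$.

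## 3 The Shape of the Support

From now on $d\ge2$. We use two examples.

*Two ball design.* $X_i$ is uniform on the union of two disjoint closed unit balls, centered at $\pm a(1,\dots,1)$.

*Cavity design.* $X_i$ is uniform on $[-3,3]^d\setminus K$, where $K$ is the convex polytope
$$K=\{x\in(-2,2)^d:\ x_l-x_{l+1}<2\text{ for }l=1,\dots,d\},\qquad x_{d+1}=x_1.$$

Define the nondecreasing sequence
$$\kappa_1=1,\qquad \kappa_j=j-\frac{j^2}{2d}\quad(2\le j\le d),\qquad \kappa_j=\frac d2\quad(j\ge d).$$

**Theorem 3.1.** *Suppose that $\mu$ has a bounded density and bounded support, and let $0<v\le1$.*

a.) *$H(v)\le Cv^{-d/2}\log^{2d}(2/v)$.*

b.) *If the support is a union of $q$ convex bodies and the density is bounded away from zero on it, then $H(v)\le Cv^{-\kappa_q}\log^{C}(2/v)$.*

c.) *$H(v)\ge cv^{-(2-2/d)}$ for the two ball design, and $H(v)\ge cv^{-d/2}$ for the cavity design.*

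The exponents have a simple interpretation. Suppose that a box enters the support obliquely at a face where $e$ of its facets meet. A contact of probability $v$ can then be placed in about $v^{-(1-1/e)}$ ways. With two balls, there are two contacts at opposite corners, each with $e=d$. The exponent gained per facet, $(1-1/e)/e$, is largest at $e=2$. The cavity is shaped so that the $2d$ facets form $d$ such contacts.

Theorems 2.1 and 3.1 together give the following.

**Corollary 3.1.** *Suppose that $\mu$ has a bounded density and bounded support, that Assumption 2.1(a) holds with $E(Y_i|X_i)=0$, and that $k_n=n^\gamma$ with $0<\gamma<1$. Then*
$$2-o_P(1)\le\frac{M_n^2}{\log(n/k_n)}\le d+o_P(1).$$
*The ratio converges in probability to $2$ if the support is convex and the density is bounded away from zero on it. It converges to $4-4/d$ for the two ball design and to $d$ for the cavity design. Under (3), these statements also hold for $\gamma=0$.*

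In particular, for these $k_n$ and any $\epsilon>0$, the critical value $\sqrt{(d+\epsilon)\log(n/k_n)}$ has null rejection probability tending to zero for every bounded density with bounded support. No constant smaller than $d$ has this property.

The same bounds have a geometric consequence. A *maximal empty box* in a cube is an open box that contains no sample point and is maximal under inclusion.

**Corollary 3.2.** *For $n$ iid points with a bounded density on a cube in $\mathbb R^d$, $d\ge2$, the expected number of maximal empty boxes is $O(n^{d/2}\log^{2d}n)$. For the cavity design it is at least $cn^{d/2}$.*

## 4 Inference

Let $\mathcal X$ be the support of $X_i$ and let $\hat{\mathcal X}$ be the convex hull of the sample. Let $Z_n$ be the positive part of the largest $Z(R)$ over boxes $R\subseteq\hat{\mathcal X}$ with all sides at least $t_n$. The statistic $S_n$ of Armstrong and Chan satisfies $\sqrt nS_n=Z_n/\sqrt{1-Z_n^2/n}$. With $\hat c_n=\operatorname{vol}(\hat{\mathcal X})/t_n^d$, their test rejects when $S_n$ exceeds
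$$\hat q_{1-\alpha}=\frac{2\log\hat c_n+(2d-\frac12)\log\log\hat c_n-\log(2\sqrt\pi)-\log(-\log(1-\alpha))}{(2n\log\hat c_n)^{1/2}}.$$

**Theorem 4.1.** *Let $d\ge2$, $t_n\to0$ and $nt_n^d/|\log t_n|^4\to\infty$.*

a.) *Suppose that $\mathcal X$ is compact, has nonempty interior and is not convex, and that $X_i$ has a density bounded away from zero on $\mathcal X$. Let $Y_i+1/5$ be Bernoulli$(1/5)$ and independent of $X_i$. Then $P(S_n>\hat q_{1-\alpha})\to1$.*

b.) *Consider the cavity design, and suppose that Assumption 2.1(a) holds with $E(Y_i|X_i)=0$. Then $\sqrt nS_n\ge(1-o_P(1))\sqrt{d\log n}$. If $d\ge3$, then $P(S_n>\hat q_{1-\alpha})\to1$. If also $t_n=n^{-\gamma}$ with $0<\gamma<1/d$, the rejection probability still tends to one when each box is required to hold at least $nt_n^d$ observations.*

The moment function in part (a) is that of a correctly specified model for the $0.2$ conditional quantile. It is bounded and homoskedastic. So, for the test as defined, convexity cannot be weakened at all. This failure comes from boxes with few observations. Part (b) shows that removing those boxes is not enough.

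### 4.1 A Valid Test for Nonconvex Supports

The boxes that cause the trouble have few observations relative to their volume. Fix $\eta>0$, and let $S_n^\eta$ be the statistic $S_n$ with the additional restriction
$$N(R)\ge\eta\,n\operatorname{vol}(R).$$

**Theorem 4.2.** *Suppose that $\mathcal X$ is compact, and that the density of $X_i$ and the conditional variance of $Y_i$ are continuous and positive on $\mathcal X$. Suppose that, for some $a\in(0,1]$, the set of points within distance $\epsilon$ of $\partial\mathcal X$ has volume $O(\epsilon^a)$ as $\epsilon\to0$. Let $t_n=n^{-\gamma}$ with $0<\gamma<1/d$. Under (1) and Assumption 2.1(a),*
$$\limsup_nP(S_n^\eta>\hat q_{1-\alpha})\le\alpha.$$

The boundary condition covers Lipschitz domains and finite unions of convex bodies, and the support need not be known. If $\eta$ is below the minimum of the density, Lemma A.1(a) shows that w.p.a.1 the restriction removes no window contained in $\mathcal X$. On a convex support the modified test then coincides with the original one w.p.a.1, and so has the same local power.

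## 5 Conclusion

The first order null behavior of the multiscale statistic over boxes is determined by the number of empty boxes that the design generates. For bounded densities with bounded support, this yields a sharp range for the critical value. The familiar constant $2$ is its lower end and the dimension $d$ is its upper end. We do not obtain a limit distribution for the unmodified statistic on nonconvex supports, and that question remains open.

## A Proof of Theorem 2.1

Write $L=\log n$, $\varepsilon_i=E(Y_i|X_i)-Y_i$ and $\sigma^2(x)=\operatorname{var}(Y_i|X_i=x)$. For a set $R$, let
$$U(R)=\sum_{X_i\in R}\varepsilon_i,\qquad s^2(R)=\sum_{X_i\in R}\sigma^2(X_i).$$
Then $cN(R)\le s^2(R)\le CN(R)$. Assumption 2.1(a) gives $E(|\varepsilon_i|^p|X_i)\le\frac12p!\,\sigma^2(X_i)C^{p-2}$ for integers $p\ge2$. Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10) therefore gives, conditional on the $X_i$,
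$$P\big(\pm U(R)>\sqrt{2x}\,s(R)+Cx\big)\le e^{-x}.\tag{4}$$

**Lemma A.1.**

a.) *Let $\xi_1,\dots,\xi_{n'}$ be iid with distribution $\nu\le C\mu$, where $n'\le n^2$, and let $0\le g\le C$. With probability at least $1-n^{-5d}$, every box $R$ satisfies*
$$\Big|\sum_{\xi_i\in R}g(\xi_i)-n'\int_Rg\,d\nu\Big|\le C\big(\sqrt{n'\nu(R)L}+L\big).$$

b.) *W.p.a.1, every box satisfies*
$$|U(R)|\le C(\sqrt{N(R)L}+L),\qquad \sum_{X_i\in R}Y_i^2\ge s^2(R)-C\sqrt{N(R)L}.$$
*If $E(Y_i|X_i)=0$, then also $\sum_{X_i\in R}Y_i^2\le s^2(R)+C(\sqrt{N(R)L}+L^3)$.*

*Proof.* For (a), apply Bernstein's inequality and a union bound to the boxes whose endpoints are marginal quantiles of $\mu$ at multiples of $n^{-2}$. Any box lies between two of these whose $\nu$-probabilities differ by $O(n^{-2})$.

For (b), condition on the $X_i$. Boxes pick out at most $n^{2d}$ nonempty sets of observations, and we take a union bound over them. The first inequality follows from (4). The second follows from the bound
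$$P\Big(\sum T_i<\sum ET_i-\big(2x\sum ET_i^2\big)^{1/2}\Big)\le e^{-x}$$
for independent nonnegative $T_i$. For the third, $\max_i|Y_i|\le CL$ w.p.a.1, and Bernstein's inequality applies to $Y_i^2I(|Y_i|\le CL)$. ∎

### A.1 Upper Bound

**Lemma A.2.** *Suppose that (1) and Assumption 2.1 hold. Let $\mathcal N$ be a nonrandom family of boxes with $\log|\mathcal N|=O(L)$. Let $\mathcal R$ consist of the boxes $R$ with $N(R)\ge k_n$ that contain some $R'\in\mathcal N$ with $n\mu(R\setminus R')\le CN(R)/L$. Then*
$$\sup_{R\in\mathcal R}Z(R)\le\sqrt{2\log|\mathcal N|}+o_P(\sqrt L).$$

*Proof.* Let $x=\log|\mathcal N|+\log L$. By (4), w.p.a.1 we have $U(R')\le\sqrt{2x}\,s(R')+Cx$ for all $R'\in\mathcal N$.

The set $R\setminus R'$ is a disjoint union of at most $2d$ boxes. By Lemma A.1(a), each holds at most $C(N(R)/L+L)$ observations. Lemma A.1(b) then gives $U(R\setminus R')\le C(\sqrt{N(R)}+L)$. Hence
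$$U(R)/s(R)\le\sqrt{2x}+C+CL/\sqrt{k_n}.$$
Finally, the numerator of $Z(R)$ is at most $U(R)$, and its denominator is at least $(1-o(1))s(R)$. ∎

We now construct $\mathcal N$. For each power of two $v\in[k_n/(2n),1]$, draw an auxiliary sample of size $n'=\lceil L^2/v\rceil$ from $\mu$. Let $\mathcal N_v$ consist of the boxes of probability at most $v$ that are spanned by auxiliary points. Then
$$E|\mathcal N_v|\le\sum_{j\le2d}(n')^jP(V_j\le v)\le CL^{4d}H(v).$$
By Markov's inequality and Lemma A.1(a), we can fix a realization with two properties: $|\mathcal N_v|\le CL^{4d}H(v)$, and every box without auxiliary points has probability at most $Cv/L$. Put $\mathcal N=\bigcup_v\mathcal N_v$. By (2), $|\mathcal N|\le CL^{4d+1}H(k_n/n)$.

W.p.a.1, every box with $N(R)\ge k_n$ has $N(R)/2\le n\mu(R)\le2N(R)$. Choose $v$ with $v/2<\mu(R)\le v$, and let $R'$ be spanned by the corresponding auxiliary points in $R$. Then $R'\in\mathcal N_v$, and $R\setminus R'$ consists of at most $2d$ boxes without auxiliary points. So $n\mu(R\setminus R')\le CN(R)/L$, and Lemma A.2 gives the upper bound.

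Suppose now that (3) holds and $k_n$ is arbitrary. The preceding argument covers boxes with $N(R)\ge\max(k_n,L^2)$. If $k_n<L^2$, replace each remaining box by the box spanned by its observations. W.p.a.1, all of these have probability at most $2L^2/n$. The expected number of boxes of such probability spanned by observations is at most $CL^{4d}H(k_n/n)$. Conditional on all $(X_i,|Y_i|)$, Hoeffding's inequality and (3) give $P(Z(R)>x)\le e^{-x^2/2}$. A union bound completes the proof of the upper bound.

### A.2 Windows with Small Overlaps

This subsection is deterministic. Let $\Xi\subset\mathbb R^d$ be a finite set in which no two points agree in any coordinate. Call $A\subseteq\Xi$ *closed* if $A=\Xi\cap[A]$. The closed sets are exactly the intersections of $\Xi$ with boxes.

**Lemma A.3.** *Let $r$ be an integer with $2d<r\le|\Xi|-2d$. Suppose we are given at least $h\ge1$ nonempty closed sets of size at most $2d$, called seeds. Let $\mathcal B$ be the family of closed sets $B$ that contain a seed and satisfy $r\le|B|<r+2d$. There is a probability distribution $\pi$ on $\mathcal B$ with*
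$$\sum_{B,B'}\pi(B)\pi(B')\,h^{|B\cap B'|/r}\le r^Ch^{2d/r},$$
*where $C$ depends only on $d$.*

*Proof.* Rescale so that $\Xi\subset[0,1]^d$. Put $\rho=h^{1/r}$ and $D=(r+2d)^{2d}$. A set of fewer than $r+2d$ points has at most $D$ distinct intersections with boxes.

*Step 1: growing a seed.* Fix a seed $A_0$, and let $w=(w_f)$ range over the probability vectors indexed by the $2d$ facets. Move facet $f$ of $[A_0]$ outward at speed $w_f$. Stop when the closed box holds at least $r$ points of $\Xi$, or when some facet has moved a distance $1$. Let $T(w)$ be the stopping time and $R(w)$ the resulting box.

The function $T$ is continuous. To see this, let $e_f(x)$ be the signed distance by which $x$ lies beyond facet $f$ of $[A_0]$. The point $x$ enters at time $\max\{e_f(x)/w_f:e_f(x)>0\}$, where an empty maximum is zero. This is a continuous map into $[0,\infty]$. Now $T(w)$ is the smaller of the $r$th entry time and $1/\max_fw_f$.

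We have $T(w)>0$ because $|A_0|<r$. At most $r-1$ points enter before $T(w)$, and at most one point per facet enters at $T(w)$. Hence
$$|R(w)\cap\Xi|<r+2d.\tag{5}$$
If no facet has moved a distance $1$, then $R(w)\cap\Xi\in\mathcal B$. By (5), the facets cannot all have moved a distance $1$. Taking equal speeds shows that $\mathcal B$ is nonempty.

*Step 2: choice of $\pi$.* For $F\subseteq\Xi$, let $p(F)=\pi\{B:B\supseteq F\}$. Choose $\pi$ to minimize
$$Q=\sum_{A\text{ closed}}\rho^{|A|}p(A)^2=\sum_{B,B'}\pi(B)\pi(B')\sum_{\text{closed }A\subseteq B\cap B'}\rho^{|A|}.$$
Since $B\cap B'$ is closed, it suffices to show that $Q\le r^C\rho^{2d}$. We may assume that $Q>D\rho^{2d}$.

The first order conditions for the minimum state that
$$\sum_{\text{closed }A\subseteq B}\rho^{|A|}p(A)\ge Q\quad\text{for all }B\in\mathcal B,\text{ with equality if }\pi(B)>0.\tag{6}$$
If $p(F)>0$, the closed set $\Xi\cap[F]$ has the same value of $p$ and lies in some $B$ with $\pi(B)>0$. Therefore
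$$\rho^{|F|}p(F)\le Q\quad\text{for all }F\subseteq\Xi.\tag{7}$$

Call a closed set $A$ *heavy* if $\rho^{|A|}p(A)\ge Q/D$. By (6), every $B\in\mathcal B$ contains a heavy set. Since $Q>D\rho^{2d}$, every heavy set has more than $2d$ points.

For any $F$, the sum of $p(A)$ over closed $A\supseteq F$ is at most $Dp(F)$. So the number of heavy sets that consist of $F$ and $b$ further points is at most $D^2\rho^{|F|+b}p(F)/Q$. By (7), this number is at most
$$D^2\rho^b\ \text{ in general},\qquad D^2\rho^b/Q\ \text{ if }F=\emptyset.\tag{8}$$

*Step 3: surrounding a seed by heavy sets.* Fix a seed $A_0$. Let $\mathcal C_f$ be the set of $w$ such that either $T(w)w_f=1$, or $R(w)$ contains a heavy set with a point strictly beyond facet $f$ of $[A_0]$. Each $\mathcal C_f$ is a closed subset of the simplex, since $T$ is continuous, the boxes are closed and there are finitely many heavy sets.

Every $w$ lies in some $\mathcal C_f$ with $w_f>0$. This is clear if a facet has moved a distance $1$. Otherwise $R(w)$ contains a heavy set, which is too large to fit in $A_0$. One of its points lies beyond some facet of $[A_0]$, and that facet must have moved.

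The lemma of Knaster, Kuratowski and Mazurkiewicz (1929) states that closed subsets of a simplex with this covering property have a common point $w^*$. Let $\Phi$ be the set of facets that have moved a distance $1$ at $w^*$. By Step 1, $\Phi$ omits at least one facet. For each $f\notin\Phi$, pick a heavy set $A_f\subseteq R(w^*)$ with a point beyond facet $f$ of $[A_0]$. By (5), the union of the $A_f$ has fewer than $r+2d$ points.

Form a box $R^*$ from $[\bigcup_fA_f]$ by sending the facets in $\Phi$ to infinity. Then
$$A_0\subseteq R^*\cap\Xi\subseteq R(w^*)\cap\Xi.$$
The box $R^*$ is determined by the record $(\Phi,(A_f))$. By (5), each record therefore arises from at most $D$ seeds.

*Step 4: counting records.* There are at most $2^{2d}$ choices of $\Phi$. List the sets $A_f$ in a fixed order of the facets, and let $b_f$ be the number of points of $A_f$ that lie in no earlier set. Then $\sum_fb_f<r+2d$, so there are at most $D$ choices of $(b_f)$.

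By (8), there are at most $D^2\rho^{b_f}/Q$ choices for the first set. A later set meets the union of the earlier ones in one of at most $D$ ways. For each of these, (8) leaves at most $D^2\rho^{b_f}$ choices. Thus the number of seeds is at most $r^C\rho^{r+2d}/Q$. It is also at least $h=\rho^r$, so $Q\le r^C\rho^{2d}$. ∎

### A.3 Lower Bound

We prove a version that keeps track of the boxes used, since this is needed for Theorem 4.1.

**Lemma A.4.** *Suppose that Assumption 2.1(a,b) holds and $E(Y_i|X_i)=0$. For each $n$, let $j\le2d$ and $L^4/n\le u\le1$, and let $\mathcal E$ be a measurable set of $j$-tuples of points, each spanning a box of probability at most $u$. Suppose that $h=u^{-j}\mu^{\otimes j}(\mathcal E)\ge n^c$. Let $\mathcal R$ consist of the boxes that contain a tuple from $\mathcal E$ and satisfy $\mu(R)\le CL^2u$ and $N(R)\ge nu$. For a large enough constant $C$,*
$$\sup_{R\in\mathcal R}Z(R)\ge\sqrt{2\log h}-o_P(\sqrt L).$$

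*Proof.* Since $n^c\le h\le u^{-2d}$, we have $u\le n^{-c/(2d)}$, and $\log h$ is of order $L$.

*Step 1: reduction to bounded errors.* For a constant $\Gamma$, let $\tilde\varepsilon_i$ be $\varepsilon_iI(|\varepsilon_i|\le\Gamma)$ minus its conditional mean. Define $\tilde U$ and $\tilde s$ from these variables. We have
$$E(|\varepsilon_i-\tilde\varepsilon_i|^p|X_i)\le p!\,(4/\lambda)^pM_\lambda e^{-\lambda\Gamma/2}.$$
Hence $\tilde s/s\to1$ uniformly as $\Gamma\to\infty$. As in Lemma A.1(b), w.p.a.1 all boxes satisfy
$$|U(R)-\tilde U(R)|\le C\big(e^{-\lambda\Gamma/4}\sqrt{N(R)L}+L\big).$$
Together with Lemma A.1(b), this shows that w.p.a.1
$$|Z(R)-\tilde U(R)/\tilde s(R)|\le\epsilon_\Gamma\sqrt L\quad\text{whenever }N(R)\ge L^4,$$
where $\epsilon_\Gamma\to0$ as $\Gamma\to\infty$. It therefore suffices to prove the claim for $\tilde U/\tilde s$, for each large fixed $\Gamma$. We drop the tildes.

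*Step 2: choice of windows.* Let $\bar\sigma^2=E\sigma^2(X_i)$ and $d\nu=\sigma^2d\mu/\bar\sigma^2$, so that $c\mu\le\nu\le C\mu$. Draw $n'=\lceil1/u\rceil$ auxiliary points from $\nu$. Take as seeds the closed sets of size $j$ that form a tuple in $\mathcal E$ in some order. Their expected number is at least
$$c\binom{n'}{j}\mu^{\otimes j}(\mathcal E)(1-Cu)^{n'}\ge ch,$$
and their number never exceeds $n^{2d}$. So we can fix a realization $\Xi$ that has distinct coordinates, has at least $ch$ seeds, and satisfies Lemma A.1(a) with $g=1$. Replace $h$ by $ch$, which does not affect the claim.

Apply Lemma A.3 with $r=\lceil L^2\rceil$, and put $\Lambda=n\bar\sigma^2r/n'\ge cL^6$. Uniformly over boxes with fewer than $r+2d$ points of $\Xi$, we have $n'\nu(R)=|R\cap\Xi|+o(r)$. Lemma A.1(a), applied to the data with $g=\sigma^2$, then shows that w.p.a.1
$$s^2(R)=\Lambda\big(|R\cap\Xi|/r+o(1)\big)\tag{9}$$
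uniformly over these boxes. Condition on values of the $X_i$ for which (9) holds. Each $B\in\mathcal B$ then has $\mu([B])\le Cru$ and $N([B])\ge c\Lambda\ge nu$, so $[B]\in\mathcal R$.

*Step 3: a second moment bound.* Let $\tau=\sqrt{2\log h/\Lambda}$, which tends to zero. Put
$$\ell_i=e^{\tau\varepsilon_i}/Ee^{\tau\varepsilon_i},\qquad \ell(R)=\prod_{X_i\in R}\ell_i.$$
The errors are bounded and their variances are bounded below, so uniformly in $i$,
$$\log Ee^{\tau\varepsilon_i}\sim\tfrac12\tau^2\sigma^2(X_i),\qquad E\varepsilon_i\ell_i\sim\tau\sigma^2(X_i),\qquad\log E\ell_i^2\sim\tau^2\sigma^2(X_i).$$

Fix a small $\delta>0$. Let $G_B$ be the event that
$$\big|U([A])-\tau\Lambda|A|/r\big|\le\delta\tau\Lambda\quad\text{for all closed }A\subseteq B,$$
and let $\bar\ell=\sum_B\pi(B)\ell([B])I(G_B)$.

Under the measure with density $\ell([B])$, the errors remain independent. Each $U([A])$ is a sum of at most $C\Lambda$ bounded terms, with mean $\tau\Lambda(|A|/r+o(1))$. By Hoeffding's inequality, $G_B$ fails under this measure with probability at most $r^Ch^{-c\delta^2}\to0$. Thus $E\bar\ell\to1$.

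For $B,B'\in\mathcal B$, let $A=B\cap B'$. On $G_B$, (9) gives
$$\ell([A])\le h^{|A|/r+2\delta+o(1)}.$$
The boxes $[B]\cap[B']$ and $[A]$ contain the same points of $\Xi$. By (9), their difference $\Delta$ has $s^2(\Delta)=o(\Lambda)$. Consequently
$$E\big[\ell([B]\setminus[A])\,\ell([B'])\big]=\prod_{X_i\in\Delta}E\ell_i^2=h^{o(1)}.$$
Write $\ell([B])=\ell([A])\ell([B]\setminus[A])$. The last two displays and Lemma A.3 give
$$E\bar\ell^{\,2}\le h^{2\delta+o(1)}\sum_{B,B'}\pi(B)\pi(B')h^{|B\cap B'|/r}\le h^{2\delta+o(1)}.$$
By the Cauchy–Schwarz inequality, $P(\bar\ell>0)\ge h^{-3\delta}$ for large $n$. When $\bar\ell>0$, some $G_B$ occurs, and so
$$\zeta\equiv\max_{B\in\mathcal B}\frac{U([B])}{s([B])}\ge(1-2\delta)\sqrt{2\log h}.$$

*Step 4: concentration.* The variable $\zeta$ is a convex function of the bounded independent errors, with Euclidean Lipschitz constant at most $C$. For such a function, Talagrand's inequality (Talagrand, 1996, Theorem 6.6) gives
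$$P(|\zeta-\operatorname{med}\zeta|\ge x)\le4e^{-cx^2}.$$
Here $c$ depends on $\Gamma$ but not on $\delta$ or $n$. Comparing with Step 3, we get, for large $n$,
$$\operatorname{med}\zeta\ge(1-2\delta)\sqrt{2\log h}-C\sqrt{\delta\log h}.$$
Since $\zeta=\operatorname{med}\zeta+O_P(1)$ and $\delta$ is arbitrary, the lemma follows. ∎

To finish the proof of Theorem 2.1, replace $k_n$ by $\max(k_n,L^4)$. This can only decrease $M_n$, and by (2) it changes $\log H(k_n/n)$ by $O(\log L)$. Passing to subsequences, we may assume that $\log H(k_n/n)/L$ converges.

If the limit is zero, the lower bound follows from $M_n\ge Z(\mathbb R^d)=O_P(1)$. Otherwise choose $u\ge k_n/n$ and $j$ with $u^{-j}P(V_j\le u)\ge H(k_n/n)/2$. Apply Lemma A.4 to the set of all $j$-tuples that span a box of probability at most $u$. ∎

## B Proofs for Section 3

### B.1 Upper Bounds

Rescale so that the support lies in $[0,1)^d$. The first lemma is a standard argument for counting coordinatewise extreme points.

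**Lemma B.1.** *Let $\nu$ be a measure on $[0,1]^e$ with density at most $b$. Then*
$$\nu\{x:\nu([0,x])\le v\}\le C_e\,b^{1-1/e}v^{1/e}.$$

*Proof.* If $b\le v$, bound the left side by $b$. Otherwise divide the cube into cells of side $1/g$, where $g=\lceil(b/v)^{1/e}\rceil$. Arrange the cells in at most $eg^{e-1}$ chains parallel to the main diagonal.

In each chain, consider the highest cell that meets the set in question. It has measure at most $bg^{-e}\le v$, and the cells below it have total measure at most $v$. So the set has measure at most $2veg^{e-1}$. ∎

**Lemma B.2.** *If $\mu$ has a bounded density on $[0,1)^d$, then for $j\le2d$ and $0<v\le1$,*
$$P(V_j\le v)\le Cv^{\,j-\kappa_j}\log^{2d}(2/v).$$

*Proof.* We use induction on $j$. The case $j=1$ is trivial. For $j\ge2$, each facet of $[X_1,\dots,X_j]$ almost surely contains exactly one of the points, which we call its *owner*.

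Suppose first that $V_j\le v$ and that some point owns at most one facet. That point lies in a box of probability at most $v$, obtained by pushing out one facet of the box spanned by the other points. For each facet these boxes are nested, so their union has probability at most $v$. This case therefore has probability at most $2djv\,P(V_{j-1}\le v)$. That suffices, since $\kappa_{j-1}\le\kappa_j$.

In the remaining case, each $X_s$ owns $e_s\ge2$ facets. Then $\sum_se_s=2d$ and $j\le d$. For each facet, call the second most extreme point in that direction its *runner-up*. Fix one of the finitely many assignments of owners and runners-up. We may assume that no two points are within $v^d$ in any coordinate, since the contrary has probability $O(v^d)$.

*Separating the points.* For a facet $f$, let $J_f$ be the smallest half-open dyadic interval that contains the relevant coordinates of its owner and its runner-up. Its midpoint $z_f$ separates the owner from all other points. There are $O(\log^{2d}(2/v))$ possibilities for the lengths of the $2d$ intervals. Fix these lengths.

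Given the intervals $J=(J_f)$, the point $X_s$ must lie in a box $Q_s(J)$, defined coordinate by coordinate as follows.

- If $X_s$ owns a facet $f$ in this coordinate, the side is the outer half of $J_f$.
- Otherwise the side is the interval between the two midpoints for this coordinate, intersected with $J_f$ for each facet $f$ in this coordinate of which $X_s$ is the runner-up.

Consider the part of $Q_s(J)$ that lies between $z_f$ and $X_s$ for every facet $f$ owned by $X_s$. It is contained in $[X_1,\dots,X_j]$, so its probability is at most $v$. For fixed $J$, this is a condition on $X_s$ alone.

Project the restriction of $\mu$ to $Q_s(J)$ onto the $e_s$ owned coordinates, and reflect and rescale to the unit cube. The resulting density is at most $C\operatorname{vol}(Q_s(J))$. By Lemma B.1, the condition on $X_s$ has probability at most
$$C\operatorname{vol}(Q_s(J))^{1-1/e_s}v^{1/e_s}\le C\operatorname{vol}(Q_s(J))^{1/2}v^{1/e_s}.$$
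The points are independent. So, for the fixed assignment and lengths, the probability is at most
$$Cv^{\sum_s1/e_s}\sum_J\prod_s\operatorname{vol}(Q_s(J))^{1/2}.\tag{10}$$

*Summing over positions.* The sum in (10) factors over coordinates, and we claim that each factor is at most one. Let $a\le b\le1$ be the lengths of the two dyadic intervals in a given coordinate.

- If $j\ge4$, the two owners and two runners-up are distinct points. Each term is at most $ab$, and there are at most $1/(ab)$ terms.
- If $j=3$, both intervals contain the middle point, so the shorter determines the longer. Each term is at most $(a\cdot a\cdot b)^{1/2}\le a$, and there are at most $1/a$ terms.
- If $j=2$, the intervals coincide. Each term is at most $a$, and there are at most $1/a$ terms.

Finally, the Cauchy–Schwarz inequality gives $\sum_s1/e_s\ge j^2/(2d)=j-\kappa_j$. Summing (10) over assignments and lengths proves the lemma. ∎

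Since $\kappa_j\le d/2$, Theorem 3.1(a) follows.

For part (b), let $K$ be one of the convex bodies and let $x\in K$. We claim that
$$\mu\{y\in K:\mu([x,y])\le v\}\le Cv\log^d(2/v).\tag{11}$$
Points with $|y_l-x_l|\le v$ for some $l$ contribute $O(v)$. Sort the other points of the set into $O(\log^d(2/v))$ classes, according to the signs and dyadic sizes of the differences $y_l-x_l$. If $y$ and $y'$ are in the same class, then $(x+y')/2\in K\cap[x,y]$. So the class has volume at most $2^d\operatorname{vol}(K\cap[x,y])\le Cv$. This proves (11).

Now assign each of $X_1,\dots,X_j$ to a body that contains it. For each of the finitely many assignments, choose one representative index for each of the $a\le q$ bodies used. If $V_j\le v$, the representatives span a box of probability at most $v$, and so does each other point together with its representative. Conditioning on the representatives and using (11) and Lemma B.2, we bound the probability by
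$$P(V_a\le v)\big(Cv\log^d(2/v)\big)^{j-a}\le Cv^{\,j-\kappa_q}\log^C(2/v).$$
This proves part (b). ∎

### B.2 The Two Examples

It suffices to consider small $v$.

*Two ball design.* Take $a>0$, and let $\mathbf 1=(1,\dots,1)$. Let $T$ consist of the points $a\mathbf 1-z$ with $1-\epsilon\le\|z\|\le1$ and $z$ in a small fixed neighborhood of $\mathbf 1/\sqrt d$. Choose the neighborhood so that all coordinates of $z$ exceed $1/(2\sqrt d)$ and all coordinates of $a\mathbf 1-z$ are positive. Then $\mu(T)\ge c\epsilon$.

Let $x=a\mathbf 1-z\in T$ and $x'\in-T$. Every point of $[x,x']$ has the form $x-w$ with $w\ge0$. If it lies in the ball centered at $a\mathbf 1$, then
$$1\ge\|z+w\|^2\ge(1-\epsilon)^2+d^{-1/2}\sum_lw_l,$$
so $\sum_lw_l\le C\epsilon$. The other ball is symmetric. Hence $P(V_2\le C\epsilon^d)\ge c\epsilon^2$, which gives $H(v)\ge cv^{-2+2/d}$.

*Cavity design.* For $l=1,\dots,d$, let $T_l$ be the set of $x$ with
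$$x_l,\,-x_{l+1}\in[0.9,1.1],\qquad 2\le x_l-x_{l+1}\le2+\epsilon,$$
and all other coordinates in $[-1/2,1/2]$. Then $\mu(T_l)\ge c\epsilon$.

Choose one point from each $T_l$. In the box they span, the point from $T_l$ owns the upper facet in coordinate $l$ and the lower facet in coordinate $l+1$. The box lies in $(-2,2)^d$. Its intersection with the support is therefore covered by $d$ prisms over right triangles with legs at most $\epsilon$, and has probability at most $u=C\epsilon^2$. The set $\mathcal E=T_1\times\dots\times T_d$ satisfies
$$u^{-d}\mu^{\otimes d}(\mathcal E)\ge cu^{-d/2}.\tag{12}$$
This proves Theorem 3.1(c). ∎

### B.3 Empty Boxes

In a sample of size $n\ge4d$, the expected number of sets of $j$ points that span an empty box is $\binom njE(1-V_j)^{n-j}$. This is at most
$$n^j\sum_{l=1}^nP(V_j\le l/n)\,e^{-(l-1)/2}\le CH(1/n).$$
For $n=\lfloor1/u\rfloor\ge4d$, it is at least $cu^{-j}P(V_j\le u)$. These two bounds give the description of $H$ in Section 2.

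*Proof of Corollary 3.2.* Each facet of a maximal empty box either lies on the boundary of the cube or is blocked by a sample point. The blocking points span an empty box. Together with their assignment to facets, they determine the maximal box. So the expected number of maximal empty boxes is at most $CH(1/n)$, and Theorem 3.1(a) applies.

For the cavity design, take $u=1/n$ in (12). The expected number of sample tuples in $\mathcal E$ that span an empty box is at least $cn^{d/2}$. The interior of each such box extends to a maximal empty box with the tuple on its boundary. That boundary carries at most $2d$ sample points, so each maximal box arises from a bounded number of tuples. ∎

## C Proofs for Section 4

The sample becomes dense in $\mathcal X$, so any compact subset of the interior of $\operatorname{conv}(\mathcal X)$ lies in $\hat{\mathcal X}$ w.p.a.1. Hence $\operatorname{vol}(\hat{\mathcal X})\to\operatorname{vol}(\operatorname{conv}\mathcal X)$ in probability, and
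$$\sqrt n\,\hat q_{1-\alpha}=(1+o_P(1))\sqrt{2\log t_n^{-d}}.\tag{13}$$

### C.1 Proof of Theorem 4.1

*Part (a).* Since $\mathcal X$ is closed and not convex, some interior point $x$ of $\operatorname{conv}(\mathcal X)$ lies outside $\mathcal X$. Let $y$ be an interior point of $\mathcal X$. A fixed neighborhood of the segment from $x$ to $y$ lies in $\hat{\mathcal X}$ w.p.a.1.

Take $ct_n^{-(d-1)}$ translates of this segment by small orthogonal vectors, spaced more than $2\sqrt d\,t_n$ apart. Slide a cube of side $t_n$ along each of them. The swept regions are disjoint. Each cube starts outside $\mathcal X$ and ends inside it.

Let $k=\lceil2.1\log t_n^{-d}\rceil$. By a Chernoff bound and the condition on $t_n$, w.p.a.1 every final cube holds at least $k$ observations. Almost surely, observations enter and leave a sliding cube one at a time. So each cube holds exactly $k$ observations at some position, and these positions depend only on the $X_i$.

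Conditional on the $X_i$, each of these cubes independently has all of its $Y_i$ equal to $-1/5$ with probability $0.8^k\ge0.8\,t_n^{0.47d}$. Since $d-1>0.47d$, this happens for some cube w.p.a.1. That cube has $Z(R)=\sqrt k$, and (13) shows that the test rejects.

*Part (b).* Apply Lemma A.4 to the set $\mathcal E$ in (12), with $u=L^4/n$. Every box in $\mathcal R$ contains $[-0.9,0.9]^d$ and has probability $o(1)$.

For large $n$, such a box lies in $[-1.5,1.5]^d$. Indeed, suppose its upper facet in coordinate $l$ lies beyond $1.5$. Then it contains all points with $x_l\in[1.4,1.5]$, $x_{l+1}\in[-0.9,-0.8]$ and other coordinates in $[-0.9,0.9]$. This set has fixed positive probability, a contradiction. Lower facets are symmetric.

Thus w.p.a.1 all boxes in $\mathcal R$ are admissible windows, and $Z_n\ge(1-o_P(1))\sqrt{d\log n}$. Since $t_n^{-d}\le n$ for large $n$, (13) gives rejection when $d\ge3$. For the last claim, take $u=t_n^d$ instead. The boxes in $\mathcal R$ then hold at least $nt_n^d$ observations, and the supremum over them is at least $(1-o_P(1))\sqrt{d\log t_n^{-d}}$. ∎

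### C.2 Proof of Theorem 4.2

*Windows not contained in $\mathcal X$.* Such a window holds an observation, so it meets $\partial\mathcal X$. Consider any box $R\subseteq\operatorname{conv}(\mathcal X)$ that meets $\partial\mathcal X$ and has sides at least $t_n$. Let $b_l$ be the smallest power of two that is at least its $l$th side. Round its endpoints in coordinate $l$ inward to multiples of $b_l/\lceil L\rceil$. The resulting open box $R'$ has $\mu(R\setminus R')\le C\operatorname{vol}(R)/L$. Let $\mathcal N$ be the family of all such $R'$.

There are $O(L^d)$ choices of $(b_l)$. Given these and the cell of the grid $\prod_lb_l\mathbb Z$ that contains the lower corner of $R$, there are $O(L^{2d})$ choices of $R'$. If some $b_l>t_n^{1/2}$, there are $O(t_n^{-d+1/2})$ possible cells. Otherwise the cell lies within $Ct_n^{1/2}$ of $\partial\mathcal X$, and there are $O(t_n^{-d+a/2})$ possible cells. Hence $|\mathcal N|\le CL^{3d}t_n^{-d+a/2}$.

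A window used by $S_n^\eta$ has $N(R)\ge\eta nt_n^d$ and $n\mu(R\setminus R')\le CN(R)/(\eta L)$. By Lemma A.2, the supremum of $Z(R)$ over these windows is at most
$$\sqrt{2(d-a/2)\log(1/t_n)}+o_P(\sqrt L).$$
By (13), w.p.a.1 none of them leads to rejection.

*Windows contained in $\mathcal X$.* We use the fixed design result of Armstrong and Chan (2016, Theorem B.1 of the arXiv version), which does not require convexity. It assumes the following.

- $\mathcal X$ is compact and Jordan measurable with positive volume.
- $t_n\to0$ and $nt_n^d/|\log t_n|^4\to\infty$.
- For a distribution $\mu$ with a continuous positive density on $\mathcal X$, and each $c>0$, $N(R)\sim n\mu(R)$ uniformly over boxes in $\mathcal X$ of volume at least $ct_n^d/|\log t_n|^2$.
- The $Y_i$ are independent, with nonnegative means, bounded exponential moments and a continuous positive variance function.

Let $\tilde Z_n$ be the supremum of $-\sum_{X_i\in R}Y_i/s(R)$ over boxes in $\mathcal X$ with sides at least $t_n$. The result states that, for every $z$,
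$$\liminf_nP\Big(\tilde Z_n\le\frac{\beta_n+z}{\sqrt{2\log t_n^{-d}}}\Big)\ge\exp(-e^{-z}),$$
where
$$\beta_n=2\log t_n^{-d}+(2d-\tfrac12)\log\log t_n^{-d}-\log\frac{2\sqrt\pi}{\operatorname{vol}(\mathcal X)}.$$

Our boundary condition implies Jordan measurability. The condition on counts holds almost surely by Lemma A.1(a) and the Borel–Cantelli lemma. So the conclusion holds conditional on the $X_i$, and by Fatou's lemma it holds unconditionally.

By Lemma A.1(b), w.p.a.1 the contribution of these windows to $\sqrt nS_n^\eta$ is at most $(1+n^{-c})\max(\tilde Z_n,0)$. Expanding the critical value gives
$$\sqrt n\,\hat q_{1-\alpha}=\frac{\beta_n-\log(-\log(1-\alpha))+\log\dfrac{\operatorname{vol}(\operatorname{conv}\mathcal X)}{\operatorname{vol}(\mathcal X)}+o_P(1)}{\sqrt{2\log t_n^{-d}}}.$$
The volume ratio is at least one, so these windows lead to rejection with probability at most $\alpha+o(1)$. ∎
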